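# A Quadratic Threshold for Frozen Sparse Masks in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning selects a mask once and reuses it throughout training. Existing guarantees for the full nonconvex objective assume that this mask keeps capturing gradient energy, although training removes exactly the energy that the mask captures. We determine how large the mask must be for that assumption to become unnecessary. Let $K=\tau\Delta/\gamma^2$, where $\tau$ is the total coordinate curvature and $\Delta$ is the initial loss gap. With small gradient noise, dense MeZO reaches gradient norm $\gamma$ in $O(K)$ steps. We prove that MeZO on one frozen random mask of $\widetilde O(K^2)$ coordinates does the same, whatever the number of parameters. For a linear layer, the sampling probabilities require only forward activations. The exponent two is optimal: on some smooth losses, a mask of $\widetilde\Omega(K^2)$ coordinates never reaches the target under any admissible step-size schedule. The same threshold holds for sparse fine-tuning by backpropagation.

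## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a language model with two forward passes per step. Its sparse variants perturb a small set of weights that is fixed before training. That set may be chosen from weight magnitudes (Liu et al., 2025), from pre-training gradients (Guo et al., 2025), or from Wanda scores, as in WIS-MeZO (Wen et al., 2026).

The theory of these methods has a gap between calibration and training. Wen et al. bound the gradient energy captured by their mask $M$ at the calibration point. Their convergence theorem then assumes
$$\|M\odot\nabla f(W^t)\|^2\ge\rho_{\min}\|\nabla f(W^t)\|^2\quad\text{at every iterate.}\tag{1}$$
This is close to assuming the conclusion, because the optimizer drives the left side to zero and never observes the right side. Ordinary concentration does not prove (1) even for a random mask. The update $W^t-W^0$ reveals the whole mask through its support, so the optimizer can overfit the mask as a learner overfits a sample.

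We find the mask size at which this overfitting stops. Our contributions are the following.

- **Energy Capture at Mask-Dependent Points.** A frozen mask captures nearly as much energy as a fresh one, up to a remainder of order one over its size. The loss may be nonconvex, and the mask may be a threshold function of random initial weights (Theorems 5.2 and 5.3).
- **Convergence Without Condition (1).** Sparse MeZO with $\widetilde O(K^2)$ frozen coordinates attains the dense rate for the gradient of the full objective. So does masked SGD (Theorem 5.5 and Corollary 5.6).
- **A Matching Lower Bound.** At every density up to $1/2$, there is a loss on which both methods are trapped forever with $\widetilde\Omega(K^2)$ coordinates (Theorem 5.7). Redrawn masks need only $O(K)$ coordinates in total, so freezing squares the requirement.

## 2 Related Work

Dense ZO methods have rates governed by a curvature trace in place of the dimension (Malladi et al., 2023; Zhang et al., 2024; Akiyama, 2026). Peng et al. (2026) show that order $K$ queries are optimal under such a trace budget in high dimension. For masked training, versions of (1) are hypotheses in Mohtashami et al. (2022), Guo et al. (2025), Sifaou et al. (2026) and Wen et al. (2026). Other analyses establish stationarity for the restricted problem (Dong et al., 2026) or keep changing the mask (Wang et al., 2026). Frozen random masks have been analyzed for linear regression (Xu and Zhang, 2024) and under a low-rank, delocalized Fisher model (Adewuyi et al., 2026). Larsen et al. (2022) study when a dense random subspace intersects a sublevel set. We know of no earlier dimension-free guarantee for the full gradient along a frozen-mask trajectory on general nonconvex losses.

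Our proofs draw on several classical ideas. These are Maurey's empirical method (Pisier, 1981), symmetrization (Vapnik and Chervonenkis, 1971), sample compression (Littlestone and Warmuth, 1986), and description-length bounds for data reuse (Dwork et al., 2015). Approximating different magnitudes at different resolutions comes from work on subsampled Fourier matrices (Rudelson and Vershynin, 2008; Haviv and Regev, 2016). In our setting the subsampled vector is a nonlinear function of the sample itself.

## 3 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants that may change between lines, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Zeroth-Order Optimization

Let $W\in\mathbb R^d$ collect the candidate weights, and let $f(W)=\mathbb E f(W,\mathcal B)$ be the loss averaged over mini-batches. MeZO draws a Gaussian direction $U$, computes
$$q(W,U,\mathcal B)=\frac{f(W+\epsilon U,\mathcal B)-f(W-\epsilon U,\mathcal B)}{2\epsilon},$$
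and moves along $-qU$. For $\epsilon=0$ we take $q$ to be the directional derivative.

### 3.2 Activations and Curvature

**Assumption 3.1 (Coordinate Curvature).** The loss $f$ is $C^2$ and bounded below by $f^*$. There are $a_1,\dots,a_d>0$ with $|\partial_j\partial_k f(W)|\le a_ja_k$ for all $W,j,k$. We write $\tau=\sum_ja_j^2$.

This is weaker than the envelope condition $-H\preceq\nabla^2f\preceq H$ of Zhang et al. (2024), which implies it with $a_j^2=H_{jj}$ and $\tau=\operatorname{tr}H$.

For one trained linear layer, the $a_j$ come from forward calibration. Let the layer have input $X$, and put $v_j=\mathbb EX_j^2$. Suppose the second partial derivatives of the loss with respect to the output $WX$ are bounded by $L$. Cauchy–Schwarz then gives Assumption 3.1 with $a_{ij}^2=Lv_j$, whatever the downstream network is. Estimates of $v_j$ within a constant factor suffice. In this notation the Wanda score (Sun et al., 2024) is $S_{ij}=|W_{ij}|\sqrt{v_j}$.

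## 4 Methodology

### 4.1 Frozen Masks

Let $s$ be a budget larger than an absolute constant.

**Assumption 4.1 (Independent Selection).** The pairs $(W^0_j,M_j)\in\mathbb R\times\{0,1\}$ are independent across $j$, and
$$\pi_j:=\Pr(M_j=1)\ge\min\{1,\,sa_j^2/\tau\}.$$

The bit $M_j$ may depend arbitrarily on the weight $W_j^0$. Define
$$P=\operatorname{diag}(M_j/\pi_j),\qquad\|w\|_P^2=w^\top Pw,\qquad\Lambda=\sum_ja_j^2\operatorname{Var}(W^0_j).$$
Also put $\bar s=\max\{s,\sum_j\pi_j\}$ and $\ell=\log\bar s$. There are two main examples.

**Sampled masks.** The checkpoint $W^0$ is arbitrary and deterministic, and $\pi_j=\min\{1,sa_j^2/\tau\}$. Then $\Lambda=0$, $\ell=\log s$, and the expected mask size is at most $s$. For a linear layer, this samples weights in proportion to $v_j$ and gives all rows the same expected budget.

**Threshold Wanda masks.** The initial weights have independent entries, for example a checkpoint plus independent noise. We set $M_{ij}=\mathbf 1\{|W^0_{ij}|\sqrt{v_j}\ge\theta_i\}$ for fixed $v_j$ and $\theta_i$. Here $\Lambda\le L\sum_{ij}\mathbb ES_{ij}^2$. Thresholds that select small weights are covered in the same way.

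### 4.2 The Algorithms

With independent $Z^t\sim N(0,I_d)$ and fresh mini-batches, *sparse MeZO* is
$$U^t=P^{1/2}Z^t,\qquad W^{t+1}=W^t-\eta_t\,q(W^t,U^t,\mathcal B^t)\,U^t.$$
When all $\pi_j$ equal $r$, this is the update of WIS-MeZO. Its first-order counterpart, *masked SGD*, is $W^{t+1}=W^t-\eta_tP\nabla f(W^t,\mathcal B^t)$.

WIS-MeZO uses the scaling $M\odot Z/\sqrt r$ even when the $\pi_j>0$ differ. The substitution $W_j=\sqrt{\pi_j/r}\,W_j'$ reduces that case to ours. In the new variables, $\tau$ becomes $\sum_j\pi_ja_j^2/r$, and Assumption 4.1 holds with $s=\sum_j\pi_ja_j^2/\max_ja_j^2$. Our results then control $\sum_j\pi_j(\partial_jf)^2/r$, the rescaled energy that an independent copy of the mask would capture on average.

## 5 Theoretical Analysis

We first compare captured energy with full energy, then deduce convergence, and finally prove the lower bound. Assumptions 3.1 and 4.1 are in force, and all proofs are in Appendix A.

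### 5.1 Energy Analysis

Let $\mathcal L=\{j:\pi_j<1\}$, and write
$$\|w\|_a=\sum_ja_j|w_j|,\qquad\|w\|_{\mathcal L}^2=\sum_{j\in\mathcal L}a_j^2w_j^2,\qquad g_j(W)=\partial_jf(W)/a_j.$$
The basic tool is that independent centered perturbations have little effect on the gradient. It needs neither convexity nor third derivatives.

**Lemma 5.1 (Gradient Stability).** Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors with $\|\zeta_i\|_a\le b$ and $\sum_i\mathbb E\|\zeta_i\|_a^2\le V^2$. For all $W$, $j$ and $t\ge1$,
$$\Pr\Big(\big|g_j\big(W+\textstyle\sum_i\zeta_i\big)-g_j(W)\big|>C(V\sqrt t+bt)\Big)\le2e^{-t}.$$

Call a random point $W$ *coordinatewise* if the pairs $(W_j,M_j)$ are independent across $j$. Such a point may determine the mask completely.

**Theorem 5.2 (Energy Capture at Coordinatewise Points).** Let $\mathcal C$ be a finite family of coordinatewise points, let $\bar W$ be deterministic, and let $\kappa\in(0,1)$. With probability at least $1-2/s$, every $W\in\mathcal C$ satisfies
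$$\|\nabla f(W)\|_P^2\ge(1-\kappa)\|\nabla f(W)\|^2-\frac{C\tau\log(s|\mathcal C|)}{\kappa^3s}\Big(f(W)-f^*+\|W-\bar W\|_{\mathcal L}^2\log^3s\Big).$$

For a uniform mask of density $r$, this is (1) with $\rho_{\min}=(1-\kappa)r$, up to the remainder. The proof applies dropout to $W-\bar W$. By Lemma 5.1 the gradient changes little, and the dropped coordinates become a holdout sample.

The theorem suits ZO training because every iterate has the form $W^0+\sum_{t<T}b_tU^t$. For fixed scalars $b_t$ this point is coordinatewise, so it is enough to discretize $T$ numbers. Backpropagation has no such description and requires a uniform statement.

**Theorem 5.3 (Uniform Energy Capture).** Let $W^0$ be deterministic, $\varrho>0$ and $\kappa\in(0,1)$. With probability at least $1-2/s$, every $W$ such that $W-W^0$ is supported on the mask and $\|W-W^0\|_a\le\varrho$ satisfies
$$\|\nabla f(W)\|_P^2\ge(1-\kappa)\|\nabla f(W)\|^2-\frac{C\tau\ell}{\kappa^3s}\big(f(W)-f^*+\varrho^2\ell^2\big).$$

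### 5.2 Convergence Analysis

**Assumption 5.4 (Mini-Batch Noise).** At every $W$, the mini-batch gradient $G$ is unbiased and $\operatorname{Var}(G_j)\le\sigma_j^2$. We put $\sigma^2=\sum_j\sigma_j^2$. The mini-batch losses are $C^2$ with $|\partial_j\partial_kf(W,\mathcal B)|\le L_0a_ja_k$.

**Theorem 5.5 (Convergence on a Frozen Mask).** Suppose Assumption 5.4 holds and $\mathbb Ef(W^0)-f^*\le\Delta$. Take a constant step $\eta\le1/(10\tau)$ and a radius $0\le\epsilon\le\sqrt{\Delta/\tau}/(L_0T\bar s^{3/2})$. Put $D=\Delta+\eta^2T\tau\sigma^2$. With probability at least $0.9$, sparse MeZO satisfies
$$\frac1T\sum_{t<T}\|\nabla f(W^t)\|^2\le C\left(\frac{\Delta}{\eta T}+\eta\tau\sigma^2+\frac{\tau T(D+\Lambda)\ell^4}{s}\right).$$
If $W^0$ is deterministic, masked SGD satisfies the same bound with last term $\tau(1+\eta\tau T)D\ell^3/s$.

The first two terms are the dense MeZO rate. The third is the cost of freezing the mask.

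**Corollary 5.6 (Sufficient Mask Size).** Let $K=\tau\Delta/\gamma^2\ge2$, and use a sampled mask. Choose
$$\eta=\frac{c}{\tau(1+\sigma^2/\gamma^2)},\qquad T=\lceil CK(1+\sigma^2/\gamma^2)\rceil,$$
with $\epsilon$ as above. With probability at least $0.9$, the average of $\|\nabla f(W^t)\|^2$ is at most $\gamma^2$ in each of the following cases, for a large enough absolute constant $C'$.

- Sparse MeZO is run with $s\ge C'KT\log^4T$. When $\sigma\le\gamma$, this budget is $O(K^2\log^4K)$.
- Masked SGD is run with $s\ge C'K^2\log^3K$, at any noise level.

This follows by substitution, since $D=O(\Delta)$ and $\eta\tau T=O(K)$. Neither budget involves $d$. The condition $\sigma\le\gamma$ can be met by enlarging the mini-batch, which leaves the order of the total number of examples unchanged.

### 5.3 Lower Bound

**Theorem 5.7 (Necessary Mask Size).** For every $K\ge C$ and every density $r\in(0,1/2]$, there are a dimension $d$, a target $\gamma>0$, and a bounded $C^\infty$ loss satisfying Assumption 3.1 with equal $a_j$, such that
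$$\frac{\tau(f(0)-f^*)}{\gamma^2}\le K,\qquad s=rd\ge\frac{cK^2}{\log^7K},$$
and the following holds. Draw a uniform Bernoulli($r$) mask, start at $W^0=0$, and use exact losses. For any fixed step sizes $0<\eta_t\le1/(10\tau)$, sparse MeZO with $\epsilon=0$ satisfies
$$\Pr\big(\|\nabla f(W^t)\|>\gamma\text{ for all }t\ge0\big)\ge0.95.$$
The same is true of masked gradient descent. On each finite horizon, the conclusion holds for sparse MeZO with probability at least $0.9$ for all sufficiently small $\epsilon>0$.

Together with Corollary 5.6, this places the worst-case threshold at $\widetilde\Theta(K^2)$. Two comparisons show the roles of reuse and of randomness.

**Redrawn masks need only $O(K)$ coordinates.** For a fresh sampled mask, put $\tau_M=\sum_jM_ja_j^2/\pi_j$. Independence gives $\mathbb E[\tau_M\|G\|_P^2]\le(1+1/s)\tau\|G\|^2$. Inequality (5) below then yields the dense rate already at $s=1$, as in randomized coordinate descent (Nesterov, 2012). The coordinates could even be drawn in advance and visited in order. Theorem 5.7 is therefore specific to the standard practice of training all selected coordinates together.

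**Maximizing initial energy can fail with $d/2$ coordinates.** Take all $a_j=1$. Let $x$ and $y$ be the sums of the first and second halves of the weights, and let
$$f=\tfrac14\big[(x-1)^2+(x-y)^2\big].$$
At $W=0$, the first half carries all the gradient energy. Yet every point supported on that half has $\|\nabla f\|^2=\frac d2[(x-\frac12)^2+\frac{x^2}4]\ge\tau\Delta/10$, where $\Delta=1/4$.

## 6 Conclusion

A frozen random mask matches the dense convergence rate once its size is quadratic in $K$. Up to logarithms, no smaller size suffices in general. This replaces the energy assumption along the trajectory by a condition on the mask size.

The results do not claim a worst-case query speedup over dense MeZO. They cover threshold masks but not exact row-wise top-$k$ selection, whose bits are dependent. When several layers are trained together, Assumption 3.1 is a hypothesis that calibration alone does not verify. For sparse MeZO with $\sigma\gg\gamma$, we do not know whether the budget $KT$ can be reduced to $K^2$.

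## References

- I. Adewuyi, S. Okibe, V. Ivanov. The multiple ticket hypothesis: Random sparse subnetworks suffice for RLVR. arXiv:2602.01599, 2026.
- S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
- X. Dong et al. ZO-Act: Efficient zeroth-order fine-tuning via one-shot activation-informed low-rank subspaces. arXiv:2607.01125, 2026.
- C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- W. Guo et al. Zeroth-order fine-tuning of LLMs with transferable static sparsity. ICLR, 2025.
- I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
- B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. ICLR, 2022.
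- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Y. Liu et al. Sparse MeZO: Less parameters for better performance in zeroth-order LLM fine-tuning. NeurIPS, 2025.
- S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
- A. Mohtashami, M. Jaggi, S. Stich. Masked training of neural networks with partial gradients. AISTATS, 2022.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM Journal on Optimization, 2012.
- Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Communications on Pure and Applied Mathematics, 2008.
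- H. Sifaou, P. Katti, B. Rajendran, O. Simeone. TerMeZO: Ternary sparse zeroth-order optimization for fine-tuning BitNet models at the edge. arXiv:2609.33548, 2026.
- M. Sun, Z. Liu, A. Bair, J. Z. Kolter. A simple and effective pruning approach for large language models. ICLR, 2024.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications, 1971.
- S. Wang, Z. Chen, M. Tang. CurvZO: Adaptive curvature-guided sparse zeroth-order optimization for efficient LLM fine-tuning. arXiv:2603.21725, 2026.
- Z. Wen, X. Song, J. Wang, P. Luo, J. Zeng, D. Li, T. Sun. Wanda-guided sparse perturbations for efficient zeroth-order optimization. arXiv:2611.16317, 2026.
- J. Xu, J. Zhang. Random masking finds winning tickets for parameter efficient fine-tuning. ICML, 2024.
- L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

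## A Proofs

### A.1 Notation and Level Sets

Assumption 3.1 has three immediate consequences.

- **(F1)** $|f(W+w)-f(W)-\langle\nabla f(W),w\rangle|\le\frac12\|w\|_a^2$.
- **(F2)** Each $g_j$ is 1-Lipschitz for $\|\cdot\|_a$.
- **(F3)** $g_j^2\le2(f-f^*)$, by minimizing the upper bound in (F1) along coordinate $j$. With (F1), this gives $\sqrt{f(W+w)-f^*}\le\sqrt{f(W)-f^*}+\|w\|_a/\sqrt2$.

Define two measures on coordinates,
$$\mu(A)=\sum_{j\in A\cap\mathcal L}\frac{a_j^2}{\tau},\qquad\hat\mu(A)=\sum_{j\in A\cap\mathcal L}\frac{M_ja_j^2}{\pi_j\tau}.$$
All their atoms are at most $1/s$, and $\mathbb E\hat\mu(A)=\mu(A)$ for fixed $A$.

We use the following Chernoff bounds for a sum $Y$ of independent variables in $[0,1/s]$ and $\kappa\in(0,1)$. If $\mathbb EY\ge m$, then $\Pr(Y<(1-\kappa)m)\le e^{-\kappa^2ms/2}$. If $\mathbb EY\le m$, then $\Pr(Y>(1+\kappa)m)\le e^{-\kappa^2ms/3}$.

Recall that $\tau_M=\sum_jM_ja_j^2/\pi_j$, and let $\mathcal E=\{\tau_M\le2\tau\}$. Bernstein's inequality gives $\Pr(\mathcal E^c)\le e^{-s/3}\le1/s$. On $\mathcal E$, the measure $\mu+\hat\mu$ has total mass at most 3. Finally, the mask size $|M|$ satisfies $\mathbb E|M|^n\le(\bar s+n)^n$ for every integer $n\ge1$, as one sees by expanding the power.

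**Lemma A.1 (From Level Sets to Energy).** Let $\kappa\le1/10$, $m\ge1/(\kappa s)$, $\Theta\ge0$ and $g=g(W)$. Suppose that for all $\beta\in\frac1s\mathbb Z\cap[2m,1]$ and all real $\lambda$,
$$\mu(|g|\ge\lambda)\ge\beta\quad\Longrightarrow\quad\hat\mu\big(|g|\ge\lambda-\Theta/\sqrt\beta\big)\ge(1-6\kappa)\beta.\tag{2}$$
Then
$$(1-8\kappa)\|\nabla f(W)\|^2\le\|\nabla f(W)\|_P^2+6\tau m(f(W)-f^*)+4\tau\kappa^{-1}\Theta^2\log s.$$

*Proof.* Let $g^*$ and $\hat g^*$ be the decreasing rearrangements of $|g|$ under $\mu$ and $\hat\mu$, extended by zero. Rounding $\beta\in[3m,1]$ down to $\frac1s\mathbb Z$ leaves at least $\max\{2m,(1-\kappa)\beta\}$. Hence (2) gives
$$g^*(\beta)\le\hat g^*((1-7\kappa)\beta)+2\Theta/\sqrt\beta.$$
Square this using $(x+y)^2\le x^2/(1-\kappa)+y^2/\kappa$, and integrate over $[3m,1]$. On $[0,3m]$, use (F3). The result is
$$(1-8\kappa)\int g^2d\mu\le\int g^2d\hat\mu+6m(f(W)-f^*)+4\kappa^{-1}\Theta^2\log s.$$
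Multiply by $\tau$. Coordinates outside $\mathcal L$ contribute equally to $\|\nabla f\|^2$ and $\|\nabla f\|_P^2$, so the claim follows. ∎

### A.2 Proof of Lemma 5.1

Assume $V>0$, and put $\zeta=\sum_i\zeta_i$. Adding the $\zeta_i$ one at a time and using (F1) gives $|\mathbb Ef(W'+\zeta)-f(W')|\le V^2/2$ for every $W'$. So the function
$$\phi(h)=\mathbb Ef(W+he_j/a_j+\zeta)-f(W+he_j/a_j)$$
satisfies $|\phi|\le V^2/2$ and $|\phi''|\le2$. Taylor's formula yields
$$|\mathbb Eg_j(W+\zeta)-g_j(W)|=|\phi'(0)|\le\frac{|\phi(V)-\phi(0)|}{V}+V\le2V.$$

By (F2), the Doob martingale of $g_j(W+\zeta)$ has increments bounded by $2b$ and total conditional variance at most $V^2$. Such a martingale deviates by more than $C(V\sqrt t+bt)$ with probability at most $2e^{-t}$ (Freedman, 1975). ∎

### A.3 Proof of Theorem 5.2

It suffices to prove the bound with $1-8\kappa$ in place of $1-\kappa$, for $\kappa\le1/10$. Fix $W\in\mathcal C$, and write $g=g(W)$. For large constants $C_0,C_1$, put
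$$k=\log(s|\mathcal C|),\qquad m=\frac{C_0k}{\kappa^2s},\qquad R=\|W-\bar W\|_{\mathcal L},\qquad\Theta=2C_1\sqrt m\,R\log s.$$
Fix $\beta\in[2m,1]$. Let $\alpha=m/\beta\le1/2$ and $\theta=C_1\sqrt\alpha R\log s$, so that $2\theta=\Theta/\sqrt\beta$. We bound the probability that $\mathcal E$ holds and (2) fails at $\beta$.

**The holdout event.** Draw $I\subseteq\mathcal L$ by including each index with probability $\alpha$, independently of everything else. Define
$$\widetilde W_j=\begin{cases}\bar W_j,&j\in I,\\ \bar W_j+(W_j-\bar W_j)/(1-\alpha),&j\in\mathcal L\setminus I,\\ W_j,&j\notin\mathcal L,\end{cases}$$
and let $\tilde g=g(\widetilde W)$. Let $A$ be the smallest set of the form $I\cap\{|\tilde g|\ge\lambda'\}$ with $\mu(A)\ge(1-2\kappa)m$. Let $\mathcal F$ be the event that $A$ exists and $\hat\mu(A)<(1-3\kappa)m$.

Condition on $I$ and on the pairs $(W_j,M_j)$ with $j\notin I$. This determines $A$. Because $W$ is coordinatewise, the bits in $I$ remain independent with their original laws. Therefore
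$$\Pr(\mathcal F)\le e^{-C_0k/3}.\tag{3}$$

**A failure of (2) makes $\mathcal F$ likely.** Now fix an outcome $(W,M)$ in $\mathcal E$ for which (2) fails at $\beta$ and some $\lambda$. Only $I$ is random in this step.

Call $j\in\mathcal L$ *large* if $a_j|W_j-\bar W_j|>\sqrt\alpha R$. There are at most $1/\alpha$ large indices, so $I$ misses all of them with probability at least $(1-\alpha)^{1/\alpha}\ge1/4$. Condition on this event. By Cauchy–Schwarz, the large coordinates of $\widetilde W-W$ have total $a$-norm at most $2\sqrt\alpha R$. The other coordinates are independent and centered, and they satisfy Lemma 5.1 with $b=\sqrt\alpha R$ and $V^2=2\alpha R^2$.

Taking $t=2\log s$ and using (F2), we find that each index belongs to
$$J=\{j:|\tilde g_j-g_j|>\theta\}$$
with conditional probability at most $2s^{-2}$. Since $\kappa m\ge1/s$, Markov's inequality shows that $(\mu+\hat\mu)(J)>\kappa m$ has conditional probability at most $6/s\le1/4$. So $(\mu+\hat\mu)(J)\le\kappa m$ has probability at least $3/16$ over $I$.

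The Chernoff bounds, applied to the unconditioned $I$, show that
$$\mu(I\cap\{|g|\ge\lambda\})\ge(1-\kappa)m,\qquad\hat\mu(I\cap\{|g|\ge\lambda-2\theta\})\le(1-5\kappa)m\tag{4}$$
both hold except with probability $2e^{-C_0k/10}\le1/16$. Thus (4) and the bound on $J$ hold together with probability at least $1/8$.

In that case $I\cap\{|\tilde g|\ge\lambda-\theta\}$ has $\mu$-mass at least $(1-2\kappa)m$. So $A$ exists and
$$A\subseteq I\cap\{|\tilde g|\ge\lambda-\theta\}\subseteq J\cup\big(I\cap\{|g|\ge\lambda-2\theta\}\big).$$
Hence $\hat\mu(A)\le(1-4\kappa)m$, and $\mathcal F$ occurs.

**Conclusion.** By (3), the probability that $\mathcal E$ holds and (2) fails at $\beta$ is at most $8e^{-C_0k/3}$. There are at most $s|\mathcal C|=e^k$ pairs $(\beta,W)$ to consider, so the total is at most $1/s$. Adding $\Pr(\mathcal E^c)$ and applying Lemma A.1 finishes the proof. ∎

### A.4 Proof of Theorem 5.3

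Again take $\kappa\le1/10$, and put $m=C_0\ell/(\kappa^2s)$. For $\beta\in\frac1s\mathbb Z\cap[2m,1]$, let $n=\lfloor\beta/m\rfloor\le s$.

A *word* is a list of $n$ vectors, each equal to $0$ or to some $\pm\varrho e_j/a_j$. It defines a point $\widetilde W$, equal to $W^0$ plus the average of the list. Let $A$ be the smallest set $\{|g(\widetilde W)|\ge\lambda'\}$ of $\mu$-mass at least $(1-\kappa)\beta$. Call the word *bad* if all its indices lie in the mask, $A$ exists, and $\hat\mu(A)<(1-2\kappa)\beta$.

For a fixed word, $A$ is deterministic, and conditioning bits to equal one can only increase $\hat\mu(A)$. The expected number of bad words is therefore at most
$$\mathbb E(1+2|M|)^n\,e^{-\kappa^2\beta s/3}\le(5\bar s)^ne^{-C_0n\ell/3}\le s^{-2}.$$
So with probability at least $1-2/s$, the event $\mathcal E$ holds and no word is bad for any $\beta$. Fix such a mask.

Let $W$ be as in the theorem. Then $W-W^0$ is the mean of a random vector taking the values $0$ and $\pm\varrho e_j/a_j$, with $j$ in the mask. A list of $n$ independent copies is a random word. Apply Lemma 5.1 with $b=2\varrho/n$, $V=2\varrho/\sqrt n$ and $t=2\log s$. When $n<\log s$, use instead the bound $|g_j(\widetilde W)-g_j(W)|\le2\varrho$ from (F2). In both cases, with $\theta=C\varrho\sqrt{(\log s)/n}$, each index lies in
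$$J=\{j:|g_j(\widetilde W)-g_j(W)|>\theta\}$$
with probability at most $2s^{-2}$. Hence some word has $(\mu+\hat\mu)(J)\le6s^{-2}\le\kappa\beta$.

Suppose $\mu(|g(W)|\ge\lambda)\ge\beta$. For this word, $A$ exists and is contained in $J\cup\{|g(W)|\ge\lambda-2\theta\}$. The word is not bad, so $\hat\mu(|g(W)|\ge\lambda-2\theta)\ge(1-3\kappa)\beta$. This proves (2) with $\Theta=C\varrho\sqrt{m\log s}$, and Lemma A.1 applies. ∎

### A.5 Proof of Theorem 5.5

Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot\,]$. Cauchy–Schwarz gives $\|Pw\|_a\le\sqrt{\tau_M}\|w\|_P$.

**Step 1: descent.** Fix the mask, the iterate $W^t$ and the mini-batch gradient $G$. Consider the ideal step $Y=W^t-\eta\langle G,U\rangle U$, where we may assume $\|G\|_P>0$. Write
$$\langle G,U\rangle=\xi\|G\|_P,\qquad U=\xi h+U^\perp,\qquad h=PG/\|G\|_P.$$
Here $\xi\sim N(0,1)$ and $U^\perp\sim N(0,P-hh^\top)$ are independent, and
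$$Y=W^t-\eta\xi^2PG-\eta\xi\|G\|_PU^\perp.$$

For $\zeta\sim N(0,\Sigma)$, differentiating $\mathbb Ef(W+\sqrt u\,\zeta)$ in $u$ gives $\mathbb Ef(W+\zeta)\le f(W)+\frac12\sum_{j,k}a_ja_k|\Sigma_{jk}|$. For $\Sigma=P-hh^\top$, the sum is at most $2\tau_M$. Apply this bound conditionally on $\xi$, and then use (F1) and $\mathbb E\xi^4=3$. We obtain
$$\mathbb E_Uf(Y)\le f(W^t)-\eta\langle\nabla f(W^t),PG\rangle+\tfrac52\eta^2\tau_M\|G\|_P^2.\tag{5}$$
On $\mathcal E$, averaging also over the mini-batch gives
$$\mathbb E_tf(Y)\le f(W^t)-\tfrac\eta2\|\nabla f(W^t)\|_P^2+5\eta^2\tau\sum_jP_{jj}\sigma_j^2.\tag{6}$$
For masked SGD, (6) follows directly from (F1).

The difference quotient is within $\frac12L_0\epsilon\|U\|_a^2$ of $\langle G,U\rangle$. So the error $\delta^t=W^{t+1}-Y$ satisfies $\|\delta^t\|_a\le\frac12\eta L_0\epsilon\|U\|_a^3$. Given the mask, the $L^6$ norm of $\|U\|_a$ is at most $C\sqrt{|M|\tau_M}$. The choice of $\epsilon$ therefore gives $\mathbb E'\|\delta^t\|_a^2\le C\Delta/T^2$. By (F3),
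$$f(W^{t+1})-f^*\le(1+1/T)(f(Y)-f^*)+T\|\delta^t\|_a^2.$$
Combine this with (6). Iterating, and then summing over $t$, gives
$$\max_{t\le T}\mathbb E'[f(W^t)-f^*]\le CD,\qquad\eta\sum_{t<T}\mathbb E'\|\nabla f(W^t)\|_P^2\le CD.\tag{7}$$
In particular, $\eta^2\tau\sum_t\mathbb E'\|G^t\|_P^2\le CD$.

**Step 2: displacement of sparse MeZO.** If $T>s$, the claim follows from $\|\nabla f\|^2\le2\tau(f-f^*)$, (7) and Markov's inequality. So assume $T\le s$.

Split $W^t-W^0$ into the drift $-\eta\sum_{u<t}P\nabla f(W^u)$, a martingale, and $\sum_{u<t}\delta^u$. We bound the $\mathbb E'$-mean of the squared $\mathcal L$-norm of each part.

- Since $\|Pw\|_{\mathcal L}^2\le(\tau/s)\|w\|_P^2$, the drift contributes at most $C\eta\tau(T/s)D\le CD$.
- Since $\mathbb E_U[\langle G,U\rangle^2\|U\|_{\mathcal L}^2]\le3\tau_M\|G\|_P^2$, the martingale contributes at most $CD$.
- The errors contribute at most $C\Delta$.

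With $\bar W=\mathbb EW^0$, it follows that
$$\mathbb E'\|W^t-\bar W\|_{\mathcal L}^2\le C(D+\Lambda).\tag{8}$$

**Step 3: discretization.** We have $W^t=W^0+\sum_{u<t}b_uU^u$, where $b_u=-\eta\,q(W^u,U^u,\mathcal B^u)$. The estimates of Step 1 give $\mathbb E'\sum_ub_u^2\le CD/\tau$. So all $|b_u|\le s\sqrt{D/\tau}$, except with probability $O(1/s)$.

Let $\mathcal C$ consist of the points $W^0+\sum_{u<T}b_u'U^u$ in which each $b_u'$ is a deterministic multiple of $\bar s^{-2}\sqrt{D/\tau}$ of absolute value at most $s\sqrt{D/\tau}$. Coordinate $j$ of such a point depends only on $(W_j^0,M_j,Z_j^0,\dots,Z_j^{T-1})$, so the point is coordinatewise. Moreover, $\log(s|\mathcal C|)\le5T\ell$.

Rounding the coefficients moves each iterate to a member of $\mathcal C$ at $a$-distance at most
$$\varsigma=\bar s^{-2}\sqrt{D/\tau}\sum_{u<T}\|U^u\|_a,\qquad\text{where}\quad\mathbb E'\varsigma^2\le CD/s.$$
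On $\mathcal E$, this changes $\|\nabla f\|$ and $\|\nabla f\|_P$ by at most $\sqrt{2\tau}\,\varsigma$. It changes $\sqrt{f-f^*}$ and $\|W-\bar W\|_{\mathcal L}$ by at most $\varsigma$. Apply Theorem 5.2 with $\kappa=1/2$. Except with probability $O(1/s)$, the event $\mathcal E$ holds and every $t<T$ satisfies
$$\|\nabla f(W^t)\|^2\le C\Big[\|\nabla f(W^t)\|_P^2+\tau\varsigma^2+\frac{\tau T\ell^4}s\big(f(W^t)-f^*+\|W^t-\bar W\|_{\mathcal L}^2+\varsigma^2\big)\Big].$$
Average over $t$, and apply Markov's inequality to the right side using (7) and (8). This proves the bound for sparse MeZO.

**Step 4: masked SGD.** Here $W^t-W^0=-\eta P\sum_{u<t}G^u$. Separate each $G^u$ into its mean and its noise. Then (7) and Doob's inequality give
$$\mathbb E'\max_{t\le T}\|W^t-W^0\|_a^2\le C\tau\eta^2\Big(T\sum_{u<T}\mathbb E'\|\nabla f(W^u)\|_P^2+T\sigma^2\Big)\le C(1+\eta\tau T)D.$$
Apply Theorem 5.3 with $\kappa=1/2$ and with $\varrho^2$ equal to 100 times the last expression. Conclude by (7) and Markov's inequality. ∎

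### A.6 Proof of Theorem 5.7

The loss contains $n\approx\sqrt s$ small blocks of weights, called *probes*, each paired with an angle. When a probe is trained, its motion tips the angle toward a position where the gradient of that probe vanishes. A probe that the mask misses keeps its gradient. The angles are stored in the remaining weights through a Hadamard matrix, which lets all of them move at once.

Let $n$ be a large power of two. All $o(1)$ terms refer to $n\to\infty$, uniformly in $r$ and the step sizes.

**Step 1: the loss.** Let $H$ be the $n\times n$ Walsh–Hadamard matrix. It is symmetric with entries $\pm1$, and $H^2=nI$. Its columns include the all-ones vector and are closed under entrywise products.

Divide the weights into $n$ probes of size $b=\lfloor1/(2r)\rfloor$ and $n$ *groups* of size $B=\lceil n\log n/r\rceil$, so that $d=n(b+B)$. Let $x_k$ be $n$ times the sum of the weights in probe $k$, and let $z_i$ be the sum of the weights in group $i$. Define the angles by $\varphi=\frac\pi3\mathbf 1+Hz$. Let $\Psi$ be the cubic with $\Psi(0)=0$ and
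$$\Psi'(y)=32(y-\tfrac12)(y-\tfrac14)=32y^2-24y+4.$$

Consider the $3n$ features
$$F=\frac1n\sum_kH_{ki}\,x_k\,\psi(\varphi_k),\qquad i\le n,\quad\psi(\varphi)\in\{1,\cos2\varphi,\sin2\varphi\}.$$
Their soft maximum is $S=\lambda^{-1}\log\sum_F(e^{\lambda F}+e^{-\lambda F})$, with $\lambda=\log(6n)$. It satisfies $\max|F|\le S\le\max|F|+1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,10]$ and to 0 on $[11,\infty)$. Define
$$f=\frac1n\sum_k\Psi(\cos\varphi_k)-\chi(S)\cdot\frac1n\sum_kx_k\sin^2\varphi_k.$$

The first term and its first two partial derivatives are bounded by constants. The factor multiplying $\chi(S)$ is half the difference of two features. The derivative of a feature in a group weight is either zero or $\pm2$ times another feature. Its derivative in a probe weight is $\pm\psi(\varphi_k)$. Hence, on $\{S\le11\}$, all features have bounded first and second partial derivatives. On that set, $S$ has bounded first partial derivatives and second partial derivatives of size $O(\log n)$.

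It follows that $|f|\le C$ and $|\partial_j\partial_kf|\le C\log n$ everywhere. We take
$$a_j^2=\log^3n,\qquad\tau=d\log^3n,\qquad\gamma^2=nb/16.$$
Then $\tau(f(0)-f^*)/\gamma^2\le Cn\log^4n$, with $f^*=\inf f$, and $s=rd\ge n^2\log n$. Choose the largest $n$ with $Cn\log^4n\le K$. This gives $s\ge cK^2/\log^7K$.

**Step 2: the mask.** Let $N_k$ and $B_i$ count the selected weights in probe $k$ and group $i$. Put
$$\omega_k=\frac{nN_k}{rB},\qquad\Gamma=\frac1nH\operatorname{diag}\Big(\frac{B_i}{rB}-1\Big)H.$$
With probability $1-o(1)$, the event $\mathcal E$ and the following four properties hold.

1. All $\omega_k\le1$. Indeed, $\omega_k\le N_k/\log n$ and $\Pr(N_k\ge t)\le1/t!$ for integers $t$.
2. At least $n/4$ probes have $N_k=0$. These events are independent, each of probability at least $1-rb\ge1/2$.
3. All $B_i/(rB)$ lie in $[1/2,3/2]$, by Chernoff's bound.
4. Every row of $\Gamma$ has squared norm at most $1/(n\sqrt{\log n})$. All rows have squared norm $\frac1n\sum_i(B_i/(rB)-1)^2$, whose mean is at most $1/(n\log n)$.

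Fix such a mask.

**Step 3: drift and noise.** Let $t_*$ be the first time $t$ at which
$$\max_k|x_k^t|\ge9\qquad\text{or}\qquad\sum_{u\le t}\eta_u\|\nabla f(W^u)\|_P^2>(\log n)^{1/4}.\tag{9}$$
By (6), the sum over all $u\ge0$ has bounded expectation. So with probability $1-o(1)$ the second condition never occurs.

For $t<t_*$ we have $S<10$, and the cutoff is inactive. Define
$$Q_k=\Psi'(\cos\varphi_k)+2x_k\cos\varphi_k,\qquad p_k=-Q_k\sin\varphi_k,\qquad h_t=\eta_tB.$$
The derivative of $f$ is $-\sin^2\varphi_k$ in each weight of probe $k$, and $(Hp)_i/n$ in each weight of group $i$. Both algorithms have conditional mean step $-\eta_tP\nabla f$. Hence
$$\mathbb E_t[x_k^{t+1}-x_k^t]=h_t\omega_k\sin^2\varphi_k,\qquad\mathbb E_t[\varphi_k^{t+1}-\varphi_k^t]=-h_t\big(p_k+(\Gamma p)_k\big).\tag{10}$$
Property 3 gives $\|\nabla f\|_P^2\ge B\|p\|^2/(2n)$. With property 4 and (9), this bounds the interaction between different pairs:
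$$\sum_{t<t_*}h_t(\Gamma p^t)_k^2\le2(\log n)^{-1/4}\quad\text{for every }k.\tag{11}$$

Put $\nu_t^2=\eta_t^2d\,\|\nabla f(W^t)\|_P^2$. Since $\eta_td\le\log^{-3}n$, we have
$$\sum_{t<t_*}\nu_t^2\le\nu^2,\qquad\text{where }\nu=(\log n)^{-11/8}.$$
For sparse MeZO, the increment of $x_k$ or $\varphi_k$ is $-\eta_t$ times a product of two centered Gaussians. One has variance $\|\nabla f\|_P^2$. The other has variance $n^2N_k/r$ or $\sum_iB_i/r$, both at most $2d$. So each increment has conditional subexponential norm at most $C\nu_t$. For gradient descent, the increments are the means of these variables and obey the same bound.

**Step 4: a barrier principle.** Let $V(x,\varphi)$ be a fixed function with bounded first and second derivatives. Call the inner product of $\nabla V(x_k^t,\varphi_k^t)$ with the mean increment (10) its *drift*. Suppose the drift is at most $Ch_t(\Gamma p)_k^2$ for all $t<t_*$. We claim that, with probability $1-O(n^{-2})$,
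$$V(x_k^t,\varphi_k^t)\le V(0,\pi/3)+o(1)\quad\text{for all finite }t\le t_*.\tag{12}$$

By Taylor's formula, the conditional mean increment of $V$ is its drift plus $O(\nu_t^2)$. By (11) and the bound on $\sum\nu_t^2$, the partial sums of these means are at most $o(1)$. The remainder is a martingale $\mathcal M_t$, stopped at $t_*$, whose increments have conditional subexponential norm at most $C\nu_t$. For a small constant $c$, the process
$$\exp\Big(c\mathcal M_t/\nu-C\sum_{u<t\wedge t_*}\nu_u^2/\nu^2\Big)$$
is therefore a supermartingale. Its maximal inequality gives $\sup_t\mathcal M_t\le C\nu\log n=o(1)$ with probability $1-O(n^{-2})$. This proves (12).

**Step 5: three barriers.** Fix a smooth nondecreasing $\vartheta$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. We omit the index $k$ where it is clear and write $y=\cos\varphi$.

*(a) Take $V=-x$.* Its drift is nonpositive. So (12) gives $x_k\ge-o(1)$.

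*(b) Take $V=\vartheta(x+y-5)$.* Where $\vartheta'\ne0$, we have $x\in[4,7]$, and hence
$$Q=32y^2+(2x-24)y+4\ge4-16^2/128=2.$$
By (10) and $\omega_k\le1$, the drift of $x+y$ there is
$$h_t\big[(\omega_k-Q)\sin^2\varphi+(\Gamma p)_k\sin\varphi\big]\le\tfrac14h_t(\Gamma p)_k^2.$$
Initially $V=0$. So (12) gives $V<1$, and therefore $x_k<7$.

*(c) For a probe with $N_k=0$, take $V=\vartheta(50(y-\frac12)^2-1)$.* Here $x_k$ remains zero, so $Q=\Psi'(y)$. Where $\vartheta'\ne0$, we have $|y-\frac12|\le\frac15$, and hence $32(y-\frac14)\ge1$. Put $w=(y-\frac12)\sin\varphi$. The drift of $(y-\frac12)^2$ there is
$$2h_t\big[-32(y-\tfrac14)w^2+(\Gamma p)_kw\big]\le\tfrac12h_t(\Gamma p)_k^2.$$
Again $V=0$ initially, so (12) gives $|\cos\varphi_k-\frac12|<\frac15$.

**Step 6: conclusion.** By a union bound, all these conclusions hold with probability $1-o(1)$. Parts (a) and (b) exclude the first condition in (9), so $t_*=\infty$ with probability $1-o(1)$.

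By (c), each of the at least $nb/4$ weights in the missed probes then has derivative of magnitude $\sin^2\varphi_k>1/2$ at all times. Hence
$$\|\nabla f(W^t)\|^2>nb/16=\gamma^2\quad\text{for all }t\ge0.$$

Finally, fix a finite horizon. For every realization of the mask and directions, the iterates converge as $\epsilon\to0$ to those with $\epsilon=0$. The inequality above is strict, so Fatou's lemma gives the last assertion of the theorem. ∎
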